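\documentclass[12pt]{article}

\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\Prob{{\mathbf{Prob}}}
\def\WC{{\rm WC}}
\def\SC{{\rm SC}}
\def\SLP{{\rm SLP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stochastic and Worst-case Condition Numbers under $\ell_p$ Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheung and Zhou bounded the ratio of the stochastic to the worst-case
condition number for perturbations uniform in a Euclidean ball or in a
cube. We treat every $\ell_p$ ball and every output norm, for $C^1$
problems with $m$ inputs and a derivative of rank $k\geq1$. For
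$2\leq p\leq\infty$ we find the best upper and lower bounds valid for
this class, for all $m$ and $k$. We do so for the ratio, for the loss of
precision, and for every quantile of the first-order error. For
$1\leq p<2$ we find the best lower bounds, and the best upper bounds when
$k=1$. For general $k$ the largest ratio is then of order $\sqrt{k/m}$,
and we determine it asymptotically as $m/k\to\infty$.
\end{abstract}

\section{Introduction}

Consider a computational problem which sends an input $x\in\R^m$ to an
output $f(x)\in\R^n$. Throughout, $f$ is continuously differentiable near
$x$, $f(x)\neq0$, and the output is measured in an arbitrary norm
$\|\cdot\|$. Let $1\leq p\leq\infty$ and let $B_p^m$ be the unit ball of
the $\ell_p$ norm on $\R^m$. We write $u\sim B$ when $u$ is uniformly
distributed in $B$, and $\log$ has base $2$. Fix a diagonal scaling matrix
$\Lambda$. The {\bf worst-case condition number}, the {\bf stochastic
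condition number} and the {\bf stochastic loss of precision} are
\begin{align*}
\WC_p(x)&=\lim_{\delta\to0}\ \sup_{u\in B_p^m}
 \frac{\|f(x+\delta\Lambda u)-f(x)\|}{\delta\|f(x)\|},\\
\SC_p(x)&=\lim_{\delta\to0}\ \underset{u\sim B_p^m}{\E}
 \frac{\|f(x+\delta\Lambda u)-f(x)\|}{\delta\|f(x)\|},\\
\SLP_p(x)&=\lim_{\delta\to0}\ \underset{u\sim B_p^m}{\E}
 \log\frac{\|f(x+\delta\Lambda u)-f(x)\|}{\delta\|f(x)\|}.
\end{align*}
Norm-wise perturbations correspond to $\Lambda=\|x\|_pI$, and
component-wise perturbations to $\Lambda=\diag(|x_1|,\dots,|x_m|)$. The
worst perturbation costs $\log\WC_p(x)$ bits of accuracy, while a random
one costs $\SLP_p(x)$ bits on average. The difference tells us how
pessimistic a worst-case analysis is.

Cheung and Zhou \cite{CZ} studied two cases. Their main theorem concerns
$p=2$ with the Euclidean output norm, and states that
\begin{equation}\label{cz1}
\frac1{e\sqrt m}\leq\frac{\SC_2(x)}{\WC_2(x)}\leq
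\sqrt{\frac{\min\{m,n\}}{m+2}}.
\end{equation}
Their second theorem concerns $p=\infty$ with one output and $m>1$:
\begin{equation}\label{cz2}
\frac{e^{-1-\varepsilon_m}}{\sqrt{3(m-1)}}<
\frac{\SC_\infty(x)}{\WC_\infty(x)}\leq\frac12,
\qquad \varepsilon_m=\frac{2+2\ln m}{\sqrt{m-1}}.
\end{equation}
In both cases they bound $\SLP_p(x)-\log\WC_p(x)$ by the logarithms of the
same numbers. Our aim is to find the optimal form of these inequalities,
for general $p$ and arbitrary output norms.

Put
$$
A=Df(x)\Lambda,\qquad k=\rank A,\qquad
\rho=\frac{\|Au\|}{\|A\|}\quad\mbox{with } u\sim B_p^m,
$$
where $\|A\|$ is the operator norm from $\ell_p$ to the output norm. We
always assume $k\geq1$. The random variable $\rho$ is the first-order error
as a fraction of its worst possible value. We write $X\preceq Y$ if
$\Prob(X>t)\leq\Prob(Y>t)$ for all $t$. We shall compare $\rho$ with
$$
D=m^{1/p-1}|u_1+\dots+u_m|\qquad\mbox{and}\qquad
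T_k=\|(u_1,\dots,u_k)\|_p .
$$
These are the values of $\rho$ for two simple problems, taken at
$x=(1,\dots,1)$ with either of the two scalings above. The first is
{\bf summation}, $f(x)=x_1+\dots+x_m$. The second is {\bf selection},
$f(x)=(x_1,\dots,x_k)$, with the $\ell_p$ norm on the output. Our main
result says that for $p\geq2$ every problem lies between these two.

\begin{theorem}\label{main1}
Let $2\leq p\leq\infty$. For every problem as above and every output norm,
\begin{equation}\label{order}
D\preceq\rho\preceq T_k .
\end{equation}
Consequently, with $\psi=\Gamma'/\Gamma$,
\begin{equation}\label{mean}
\E D\leq\frac{\SC_p(x)}{\WC_p(x)}\leq
\frac{\Gamma\left(\frac{k+1}p\right)\Gamma\left(1+\frac mp\right)}
     {\Gamma\left(\frac kp\right)\Gamma\left(1+\frac{m+1}p\right)}
\end{equation}
and
\begin{equation}\label{loss}
\E\log D\leq\SLP_p(x)-\log\WC_p(x)\leq
\frac{\log e}p\left[\psi\Big(\frac kp\Big)-\psi\Big(1+\frac mp\Big)\right].
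\end{equation}
For $p=\infty$ the right-hand sides are to be read as $k/(k+1)$ and
$-(\log e)/k$.

Selection attains the upper bounds. Summation attains the lower bounds, and
problems of any given rank $k$ come arbitrarily close to them. If
$2<p<\infty$, equality on the right of \eqref{mean} or \eqref{loss} forces
$A$ to have exactly $k$ nonzero columns.
\end{theorem}

For $2\leq p<\infty$ the upper bound in \eqref{mean} is strictly less than
$(k/(m+p))^{1/p}$. The lower bound satisfies, for fixed $p$ and
$m\to\infty$,
\begin{equation}\label{asym}
\E D=(1+o(1))\,\kappa_p\sqrt{\frac2{\pi m}},\qquad
\kappa_p=p^{1/p}\sqrt{\frac{\Gamma(3/p)}{\Gamma(1/p)}},\quad
\kappa_\infty=\frac1{\sqrt3}.
\end{equation}
So the factor $1/e$ on the left of \eqref{cz1} and \eqref{cz2} becomes
$\sqrt{2/\pi}$ in the limit, and the right side of \eqref{cz1} is improved
for all $m$ and $n$. The component-wise upper bound $-1$ of \cite{CZ} for
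the difference of the losses of precision becomes $-\log e$. (This is also
the exact value for $m=1$, where a note in \cite{CZ} gives $-1$.)

We now explain how Theorem \ref{main1} relates to other work. Averaged
condition numbers go back to Weiss, Wasilkowski, Wo\'zniakowski and Shub
\cite{WWWS} and to Stewart \cite{S}. For Euclidean norms, Armentano
\cite{Ar} expressed the average through the singular values of $A$, and
the optimal constants in \eqref{cz1} can be read from his formula. Lotz and
Noferini \cite{LN} proposed measuring conditioning by quantiles. For the
cube, the lower bound in \eqref{order} comes from Proschan's peakedness
theorem \cite{P}; this comparison is also used in \cite{WWWS,CZ}. In fact,
at $p=2$ and $p=\infty$ all of \eqref{order} follows from classical tools,
namely rotation invariance, Proschan's theorem and Brunn's concavity
theorem. For $2<p<\infty$ the perturbation is neither rotation invariant
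nor made of independent coordinates, and to our knowledge both inequalities
are new.

The upper bound rests on a geometric fact (Lemma \ref{ltube}). For
$p\geq2$ and every $t>0$, coordinate subspaces minimize the volume of
$B_p^m\cap(H+tB_p^m)$ among all subspaces $H$ of a given dimension. The
proof uses the norm only through an inequality for two vectors. By a
theorem of Hein\"avaara \cite{H}, it therefore also applies to matrix
inputs, including structured ones. We do not claim sharpness in that
setting.

\begin{corollary}\label{co1}
Let $2\leq p<\infty$. Suppose the input $x\neq0$ lies in an $m$-dimensional
real linear space of matrices. In the definitions above, replace $B_p^m$ by
the unit ball of the Schatten $p$-norm in this space, and take
$\Lambda=\|x\|_{S_p}I$. Then the upper bounds in \eqref{mean} and
\eqref{loss} still hold.
\end{corollary}

For $p<2$, summation and selection exchange roles. Let $G_k$ be a standard
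Gaussian vector in $\R^k$ and let $\gamma_p=(\E|G_1|^p)^{1/p}$. Let
$M_p(m,k)$ be the supremum of $\SC_p(x)/\WC_p(x)$ over all problems with $m$
inputs and rank $k$, and over all output norms.

\begin{theorem}\label{main2}
Fix $1\leq p<2$.
\begin{enumerate}
\item[(a)] For every problem and every output norm, $T_1\preceq\rho$. Hence
the right-hand sides of \eqref{mean} and \eqref{loss}, evaluated at $k=1$,
are now lower bounds. They are the best possible for each rank. If $k=1$,
then also $\rho\preceq D$, with equality for summation.
\item[(b)] There is $c_p>0$ such that, for all $1\leq k\leq m$,
$$
c_p\sqrt{\frac km}\leq M_p(m,k)\leq
\kappa_p\gamma_p\left(\frac m{m+p}\right)^{1/p}\sqrt{\frac km}.
$$
The logarithm of the right-hand side is an upper bound for
$\SLP_p(x)-\log\WC_p(x)$.
\item[(c)] As $m/k\to\infty$, whether or not $k$ stays bounded,
$$
M_p(m,k)=(1+o(1))\,\kappa_p\,\frac{\E\|G_k\|_p}{k^{1/p}}\sqrt{\frac km}.
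$$
\end{enumerate}
\end{theorem}

Related results on linear forms $\langle a,u\rangle$ for $p\leq2$ are due
to Eskenazis, Nayar and Tkocz \cite{ENT}, who compare moments, and to Fafe
\cite{F}, who compares squares in the convex order. They fix the Euclidean
norm of $a$. Condition numbers require us to fix the dual norm of $a$, and
with this normalization all tail probabilities turn out to be ordered, on
both sides of $p=2$ (Lemma \ref{lschur}). Yu \cite{Y} used the same
normalization for sums of independent positive random variables.

\medskip
\noindent{\bf Note:} For $p<2$ and $1<k<m$ we do not determine the exact
value of $M_p(m,k)$.

Theorem \ref{main1} and Corollary \ref{co1} are proved in Section \ref{s1}.
Theorem \ref{main2} and formula \eqref{asym} are proved in Section
\ref{s2}.

\section{Proof of Theorem \ref{main1} and Corollary \ref{co1}}\label{s1}

The first lemma removes the limits from the definitions. It holds for any
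input norm, with $u$ uniform in its unit ball and with distances measured
in that norm.

\begin{lemma}\label{lred}
We have $\SC(x)/\WC(x)=\E\rho$ and $\SLP(x)-\log\WC(x)=\E\log\rho$.
Moreover, there is a vector $a$ of dual norm $1$ such that
$$
|\langle a,u\rangle|\leq\rho\leq\dist(u,\ker A).
$$
If $k=1$, the first inequality is an equality.
\end{lemma}

\begin{proof}
Choose a functional $\varphi$ of norm $1$ on the output space such that
$\varphi\circ A$ has norm $\|A\|$. Define $a$ by
$\langle a,u\rangle=\varphi(Au)/\|A\|$. This gives the first inequality,
with equality if the range of $A$ is a line. The second holds because
$Au=A(u-y)$ for all $y\in\ker A$.

Let $A_\delta(u)=(f(x+\delta\Lambda u)-f(x))/\delta$. As $\delta\to0$,
$A_\delta$ and its derivative converge to those of $u\mapsto Au$, uniformly
on the unit ball. This gives $\WC(x)=\|A\|/\|f(x)\|$ and the first
identity. Next choose $i$ with $a_i\neq0$. For small $\delta$, the partial
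derivative $\partial_i(\varphi\circ A_\delta)$ is bounded away from zero on
the ball. Integrating along segments parallel to the $i$th axis, we get
$\Prob(\|A_\delta(u)\|\leq\varepsilon)\leq C\varepsilon$, with $C$
independent of $\delta$ and $\varepsilon$. So the variables
$\log\|A_\delta(u)\|$ are uniformly integrable, and the second identity
follows.
\end{proof}

The next four lemmas bound $\dist(u,\ker A)$. They concern norms $N$ on
$\R^m$ for which $V=N^p$ satisfies
\begin{equation}\label{two}
V(sc+r)+V(sc-r)-2s^pV(c)\leq V(c+r)+V(c-r)-2V(c)
\end{equation}
for all $c,r\in\R^m$ and $0<s<1$.

\begin{lemma}\label{ltwo}
For $2\leq p<\infty$, the $\ell_p$ norm satisfies \eqref{two}. If $p>2$,
equality implies $c_ir_i=0$ for every $i$.
\end{lemma}

\begin{proof}
It is enough to treat one coordinate, and by symmetry to take $c,r>0$. The
derivative of $|c+r|^p+|c-r|^p-2c^p$ with respect to $c$, divided by $p$,
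is
$$
(c+r)^{p-1}+(c-r)^{p-1}-2c^{p-1}\geq0\qquad\mbox{if }c\geq r,
$$
by convexity of $t^{p-1}$. If $c<r$, it is
$$
(r+c)^{p-1}-(r-c)^{p-1}-2c^{p-1}\geq(2c)^{p-1}-2c^{p-1}\geq0,
$$
by superadditivity of $t^{p-1}$. In both cases it is positive when $p>2$.
\end{proof}

The following coupling is Knothe's \cite{K}. The idea of using the two
combinations with exchanged weights together comes from the four-function
Pr\'ekopa--Leindler inequality of Cordero-Erausquin and Maurey \cite{CM}.
See \cite{MMR} for a transport approach to that inequality.

\begin{lemma}\label{lknothe}
Let $K\subset\R^d$ be nonempty, open, bounded and convex. There are random
vectors $Y,Y'$, each uniform in $K$, with the following property. Whenever
$\alpha,\beta>0$ and $\alpha+\beta=1$, both $\alpha Y-\beta Y'$ and
$\alpha Y'-\beta Y$ have densities bounded by $1/\vol K$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be the density of the first $i$ coordinates of a uniform point
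of $K$, and let $\phi_0=1$. On the corresponding projection of $K$, which
is open, $\phi_i$ is positive and log-concave, hence continuous. For
$\omega\in(0,1)^d$, define successively $y_i(\omega)$ to be the
$\omega_i$-quantile of the density
$\phi_i(y_1,\dots,y_{i-1},\cdot)/\phi_{i-1}(y_1,\dots,y_{i-1})$. Then $y_i$
depends only on $\omega_1,\dots,\omega_i$. It is $C^1$ in $\omega_i$, with
$\partial_iy_i=\phi_{i-1}/\phi_i>0$. Thus
$\prod_i\partial_iy_i=\vol K$.

Let $\omega\sim(0,1)^d$ and $\omega'=(1-\omega_1,\dots,1-\omega_d)$. Then
$Y=y(\omega)$ and $Y'=y(\omega')$ are uniform in $K$, and $(Y,Y')$ has the
same law as $(Y',Y)$. Put $\Phi(\omega)=\alpha y(\omega)-\beta y(\omega')$.
By the inequality of arithmetic and geometric means,
$$
\prod_i\partial_i\Phi_i(\omega)
=\prod_i\big[\alpha(\partial_iy_i)(\omega)+\beta(\partial_iy_i)(\omega')\big]
\geq\vol K .
$$
So, for every Borel function $g\geq0$,
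$$
\vol K\cdot\E g(\Phi)\leq
\int_{(0,1)^d}g(\Phi)\prod_i\partial_i\Phi_i\,d\omega\leq\int_{\R^d}g .
$$
The last step consists of one-dimensional substitutions in
$\omega_d,\omega_{d-1},\dots,\omega_1$, in this order.
\end{proof}

\begin{lemma}\label{lgrowth}
Let $N$ satisfy \eqref{two}. Let $H$ be a subspace of dimension $d\geq1$,
and let $z$ satisfy $N(z)=\dist(z,H)=1$. Put
$$
I_z(h)=\int_H\big(1+h-V(z+y)\big)_+\,dy .
$$
Then $I_z(h)/h^{1+d/p}$ is nondecreasing for $h>0$. If it is constant and
$N$ is the $\ell_p$ norm with $p>2$, then $z_iy_i=0$ for all $y\in H$ and
all $i$.
\end{lemma}

\begin{proof}
Fix $0<s<1$ and put $\alpha=(1+s)/2$ and $\beta=(1-s)/2$. Write
$F_t(y)=V(tz+y)-t^p$. For $y,y'\in H$, take $c=z+(y+y')/2$ and
$r=(y-y')/2$. Then
$$
sc+r=sz+\alpha y-\beta y'\qquad\mbox{and}\qquad sc-r=sz+\alpha y'-\beta y .
$$
So \eqref{two} becomes
\begin{multline}\label{four}
F_s(\alpha y-\beta y')+F_s(\alpha y'-\beta y)\\
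\leq F_1(y)+F_1(y')-2(1-s^p)(V(c)-1).
\end{multline}
Here $V(c)\geq1$, because $c\in z+H$. Apply Lemma \ref{lknothe} to
$K=\{y\in H:F_1(y)<h\}$. We obtain
\begin{align*}
2I_z(h)&=\vol K\cdot\E\big[2h-F_1(Y)-F_1(Y')\big]\\
&\leq\vol K\cdot\E\big[2h-F_s(\alpha Y-\beta Y')-F_s(\alpha Y'-\beta Y)\big]\\
&\leq2\int_H(h-F_s(y))_+\,dy=2s^{d+p}I_z(h/s^p).
\end{align*}
This is the asserted monotonicity.

Suppose now that equality holds, for the $\ell_p$ norm with $p>2$. Then,
almost surely, $(y,y')=(Y,Y')$ gives equality in \eqref{four} and $V(c)=1$.
By strict convexity $z$ is the only point of norm $1$ in $z+H$. So $c=z$
and $r=Y$. Lemma \ref{ltwo} gives $z_iY_i=0$ almost surely, and $Y$ is
uniform in an open subset of $H$.
\end{proof}

For $p<\infty$, integrating out the last $m-k$ coordinates shows that $T_k$
has density proportional to
\begin{equation}\label{dens}
t^{k-1}(1-t^p)^{(m-k)/p},\qquad0<t<1 .
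\end{equation}
Thus $T_k^p$ has the Beta distribution with parameters $k/p$ and
$1+(m-k)/p$. In the next lemma $T_k$ keeps this law, whatever the norm $N$.

\begin{lemma}\label{ltube}
Let $N$ satisfy \eqref{two}, let $u$ be uniform in its unit ball, and let
$H\subset\R^m$ be a subspace of codimension $k\geq1$. Then
$\dist(u,H)\preceq T_k$. If the two laws coincide and $N$ is the $\ell_p$
norm with $p>2$, then $H$ is a coordinate subspace.
\end{lemma}

\begin{proof}
Let $d=m-k$. If $d=0$, both variables have density $mt^{m-1}$. So assume
$d\geq1$. Give $\R^m/H$ the quotient norm, and write its Lebesgue measure in
polar form $t^{k-1}dt\,d\mu(\theta)$, where $\mu$ is a finite measure on the
unit sphere. Each $\theta$ is a coset $z+H$, with $z=z(\theta)$ as in Lemma
\ref{lgrowth}. Put
$$
v_\theta(h)=\vol_d\{y\in\theta:V(y)\leq1+h\},\qquad
v=\int v_\theta\,d\mu(\theta),\qquad I(h)=\int_0^hv .
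$$
Since $V\geq1$ on $\theta$, we have $\int_0^hv_\theta=I_{z(\theta)}(h)$. By
Lemma \ref{lgrowth}, $I(h)/h^{1+d/p}$ is nondecreasing.

The coset $t\theta$ meets the unit ball in a set of volume
$t^dv_\theta(t^{-p}-1)$. So $\dist(u,H)$ has density proportional to
$t^{m-1}v(t^{-p}-1)$ on $(0,1)$. Therefore $Z=\dist(u,H)^{-p}-1$ has density
proportional to $wv$ on $(0,\infty)$, where
$$
w(h)=(1+h)^{-1-m/p}.
$$
By \eqref{dens}, $Z^*=T_k^{-p}-1$ has density proportional to $wv^*$, where
$v^*(h)=Ch^{d/p}$ and $C>0$ is arbitrary.

Fix $h_0>0$. Let $I^*(h)=\int_0^hv^*$, and choose $C$ so that
$I^*(h_0)=I(h_0)$. Then $I\leq I^*$ on $(0,h_0)$ and $I\geq I^*$ on
$(h_0,\infty)$. Integration by parts gives
$$
\int_0^{h_0}w\,(v-v^*)=\int_0^{h_0}(-w')(I-I^*)\leq0 .
$$
Since $w$ decreases to zero, Tonelli's theorem gives
$$
\int_{h_0}^\infty wv=\int_{h_0}^\infty(-w')\big(I-I(h_0)\big)
\geq\int_{h_0}^\infty(-w')\big(I^*-I^*(h_0)\big)=\int_{h_0}^\infty wv^* .
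$$
Together these inequalities imply
$$
\frac{\Prob(Z<h_0)}{\Prob(Z\geq h_0)}\leq
\frac{\Prob(Z^*<h_0)}{\Prob(Z^*\geq h_0)} .
$$
So $\Prob(Z<h_0)\leq\Prob(Z^*<h_0)$ for every $h_0$, which means
$\dist(u,H)\preceq T_k$.

If the laws coincide, then $I(h)/h^{1+d/p}$ is constant. It is an integral
of nondecreasing functions, so $I_{z(\theta)}(h)/h^{1+d/p}$ is constant for
$\mu$-almost every $\theta$. Let $S$ be the set of coordinates which do not
vanish identically on $H$. For the $\ell_p$ norm with $p>2$, Lemma
\ref{lgrowth} shows that almost every $z(\theta)$ lies in the coordinate
subspace $\R^{S^c}$. A set of full $\mu$-measure spans $\R^m/H$, so
$H+\R^{S^c}=\R^m$. Since $H\subset\R^S$, we conclude that $H=\R^S$.
\end{proof}

The remaining three lemmas bound $|\langle a,u\rangle|$. In them
$1<p<\infty$ and $q=p/(p-1)$. We write $J(t)=|t|^{p-1}\sign t$, and we apply
$J$ to vectors coordinate by coordinate.

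\begin{lemma}\label{lchord}
Let $a_1>a_2>0$. Let $c,r\in\R^2$ be such that $\langle a,c\rangle>0$, $r$ is
a positive multiple of $(a_2,-a_1)$, and $\|c+r\|_p=\|c-r\|_p$. Then
$\langle J(c+r)+J(c-r),r\rangle$ is at most $0$ if $p\geq2$, and at least $0$
if $p\leq2$.
\end{lemma}

\begin{proof}
Put
$$
\Delta=|c_1+r_1|^p-|c_1-r_1|^p=|c_2-r_2|^p-|c_2+r_2|^p .
$$
Since $r_1>0>r_2$, the numbers $c_1$, $c_2$ and $\Delta$ have the same sign.
They are positive because $\langle a,c\rangle>0$. With $t_i=c_i/|r_i|$ we
have
$$
\Delta=|r_i|^p\big[(t_i+1)^p-|t_i-1|^p\big],\qquad i=1,2 .
$$
The bracket is increasing in $t_i$ and $|r_1|<|r_2|$, so $t_1>t_2$. Hence
the numbers $\tau_i=(t_i-1)/(t_i+1)$ satisfy $-1<\tau_2<\tau_1<1$. Since
$c_i-|r_i|=\tau_i(c_i+|r_i|)$,
$$
2|r_i|\big[J(c_i+r_i)+J(c_i-r_i)\big]
=\Delta\,\frac{(1-\tau_i)(1+J(\tau_i))}{1-|\tau_i|^p}
=\Delta\,(1-\chi(\tau_i)),
$$
where $\chi(\tau)=(\tau-J(\tau))/(1-|\tau|^p)$. Therefore
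$$
2\langle J(c+r)+J(c-r),r\rangle=\Delta\,\big(\chi(\tau_2)-\chi(\tau_1)\big).
$$
The function $\chi$ is odd and continuous on $(-1,1)$, and
$$
\chi(e^{-2\theta})=\frac{\sinh((p-2)\theta)}{\sinh(p\theta)},\qquad\theta>0 .
$$
For $0<\nu<p$, the ratio $\sinh(\nu\theta)/\sinh(p\theta)$ decreases in
$\theta$, because $t\coth t$ increases. As $|p-2|<p$, it follows that $\chi$
is nondecreasing if $p\geq2$ and nonincreasing if $p\leq2$.
\end{proof}

\begin{lemma}\label{larc}
Let $\xi=y/\|y\|_p$ with $y\sim B_p^2$, and let $0<t<1$. On the arc
$\{a:a_1\geq a_2\geq0,\ \|a\|_q=1\}$, the probability
$\Prob(|\langle a,\xi\rangle|>t)$ is a nondecreasing function of $a_1$ if
$p\geq2$, and a nonincreasing one if $p\leq2$.
\end{lemma}

\begin{proof}
By continuity we may assume $a_1>a_2>0$. Put $z=(a_1^{q-1},a_2^{q-1})$ and
$v=(a_2,-a_1)$, so that $J(z)=a$ and $\langle a,z\rangle=1$. The line
$\langle a,\cdot\rangle=t$ consists of the points $tz+sv$. The function
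$g(s)=\|tz+sv\|_p^p/p$ is strictly convex, with
$g'(s)=\langle J(tz+sv),v\rangle$ and $g'(0)=0$. For $h>g(0)$, let
$s_-(h)<0<s_+(h)$ be the solutions of $g(s)=h$.

Let $p\geq2$. Lemma \ref{lchord} gives $g'(s_+)\leq|g'(s_-)|$ at every level
$h$. Both $s_\pm$ tend to $0$ as $h\downarrow g(0)$, and
$d|s_\pm|/dh=1/|g'(s_\pm)|$. Hence $s_+\geq|s_-|$, and so
\begin{equation}\label{speed}
\frac{s_+}{g'(s_+)}-\frac{s_-}{g'(s_-)}\geq0 .
\end{equation}
For $p\leq2$ these three inequalities are reversed. From now on take
$h=1/p$, so that the points $tz+s_\pm v$ lie on the unit circle of $\ell_p$.

Parametrize this circle counterclockwise as $\xi(\theta)$, where $\theta$ is
twice the area swept out by the radius. Then
$\xi'(\theta)=(-J(\xi_2),J(\xi_1))$, and the random vector $\xi$ corresponds
to a uniform $\theta$. We have
$\frac d{d\theta}\langle a,\xi(\theta)\rangle=\langle J(\xi(\theta)),v\rangle$,
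which equals $g'(s_\pm)\neq0$ at the two points above. So the arc
$\langle a,\xi\rangle>t$ is an interval $(\theta_+,\theta_-)$ with
$\xi(\theta_\pm)=tz+s_\pm v$.

Move $a$ along the unit circle of $\ell_q$ with velocity
$\dot a=(z_2,-z_1)$. This increases $a_1$. Since
$\langle\dot a,tz+sv\rangle=s$, the implicit function theorem gives
$\dot\theta_\pm=-s_\pm/g'(s_\pm)$. So the derivative of the length
$\theta_--\theta_+$ is the left side of \eqref{speed}. The lemma follows,
since $\xi$ is symmetric.
\end{proof}

We pass from two coordinates to $m$ by the peakedness argument of Birnbaum
\cite{Bi} and Proschan \cite{P}, applied conditionally.

\begin{lemma}\label{lschur}
Let $u\sim B_p^m$, and suppose that $(|a_i|^q)_{i\leq m}$ is majorized by
$(|b_i|^q)_{i\leq m}$. Then
$|\langle a,u\rangle|\preceq|\langle b,u\rangle|$ if $p\geq2$, and
$|\langle b,u\rangle|\preceq|\langle a,u\rangle|$ if $p\leq2$.
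\end{lemma}

\begin{proof}
The law of $u$ is invariant under permutations and sign changes, and
majorization is generated by transfers between two coordinates. So we may
assume that $a_i=b_i$ for $i\geq3$, that $b_1\geq a_1\geq a_2\geq b_2\geq0$,
and that $a_1^q+a_2^q=b_1^q+b_2^q>0$.

Write $(u_1,u_2)=r\xi$ with $r=\|(u_1,u_2)\|_p$. By polar coordinates, $\xi$
has the law in Lemma \ref{larc} and is independent of $(r,u_3,\dots,u_m)$.
Given $r$, the vector $(u_3,\dots,u_m)$ is uniform in a centered $\ell_p$
ball. So $W=\sum_{i\geq3}a_iu_i$ either vanishes or has an even log-concave
conditional density. In both cases, for $t\geq0$, the function
$$
s\longmapsto\Prob\big(|rs+W|>t\ \big|\ r\big)
$$
is even and nondecreasing in $|s|$. By Lemma \ref{larc}, its expectations at
$s=a_1\xi_1+a_2\xi_2$ and at $s=b_1\xi_1+b_2\xi_2$ are ordered as required.
It remains to average over $r$.
\end{proof}

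Every probability vector majorizes $(1/m,\dots,1/m)$ and is majorized by
$(1,0,\dots,0)$. So Lemma \ref{lschur} gives, for every $a\neq0$,
\begin{equation}\label{forms}
D\preceq\frac{|\langle a,u\rangle|}{\|a\|_q}\preceq T_1\quad(p\geq2),
\qquad
T_1\preceq\frac{|\langle a,u\rangle|}{\|a\|_q}\preceq D\quad(p\leq2).
\end{equation}
For fixed $a$ these laws are weakly continuous in $p\in[1,\infty]$, and
$\preceq$ passes to weak limits. So \eqref{forms} also holds for $p=\infty$
and $p=1$.

\subsection{Proof of Theorem \ref{main1}}

\begin{proof}
Lemma \ref{lred} and \eqref{forms} give $D\preceq\rho$. For $p<\infty$,
Lemmas \ref{ltwo} and \ref{ltube} give $\dist(u,\ker A)\preceq T_k$. Letting
$p\to\infty$ with the subspace fixed extends this to $p=\infty$. By Lemma
\ref{lred}, $\rho\preceq T_k$.

By \eqref{dens} and the Beta integral, for $p<\infty$ and $s>-k$,
$$
\E T_k^s=\frac{\Gamma\left(\frac{k+s}p\right)\Gamma\left(1+\frac mp\right)}
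{\Gamma\left(\frac kp\right)\Gamma\left(1+\frac{m+s}p\right)} .
$$
For $p=\infty$ we have $\E T_k^s=k/(k+s)$. The value at $s=1$ gives
\eqref{mean}, and the derivative at $s=0$ gives \eqref{loss}. For
$p<\infty$, the value at $s=p$ and Jensen's inequality give
$\E T_k<(k/(m+p))^{1/p}$.

Selection has $\rho=T_k$ and summation has $\rho=D$. For
$0<\varepsilon\leq1$, the problem
$(x_1+\dots+x_m,\varepsilon x_2,\dots,\varepsilon x_k)$ with the $\ell_p$
output norm has rank $k$. Its $\rho$ tends to $D$ as $\varepsilon\to0$ and
lies between $D/2$ and $1$. So $\E\rho\to\E D$ and $\E\log\rho\to\E\log D$.

Finally, let $2<p<\infty$ and suppose that $\E\rho=\E T_k$ or
$\E\log\rho=\E\log T_k$. Since $\rho\leq\dist(u,\ker A)\preceq T_k$, the
three variables have the same law. By Lemma \ref{ltube}, $\ker A$ is a
coordinate subspace of dimension $m-k$. So $A$ has exactly $k$ nonzero
columns.
\end{proof}

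\subsection{Proof of Corollary \ref{co1}}

\begin{proof}
By \cite[Corollary 1.5]{H}, the real span of any two matrices, with the
Schatten $p$-norm, is linearly isometric to a subspace of $L_p(\mu)$ for
some measure $\mu$. Integrating the scalar case of Lemma \ref{ltwo} proves
\eqref{two} in $L_p(\mu)$. Since \eqref{two} involves only the span of $c$
and $r$, it holds for the Schatten $p$-norm. Lemmas \ref{lred} and
\ref{ltube} now give $\rho\preceq T_k$, and the two bounds follow as above.
\end{proof}

\section{Proof of Theorem \ref{main2}}\label{s2}

Let $p<\infty$. Let $X_1,\dots,X_m$ be independent, with density
proportional to $e^{-|t|^p}$. Their variance is
$\sigma^2=\Gamma(3/p)/\Gamma(1/p)$, so $\kappa_p=p^{1/p}\sigma$. We use the
representation of Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN} in the
following form. The vector $X$ has the law of $Ru$, where $u\sim B_p^m$, $R$
is independent of $u$, and $R^p$ has the Gamma distribution with shape
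$1+m/p$ and scale $1$. In particular,
\begin{equation}\label{radial}
\E R^p=1+\frac mp,\qquad
\E R=(1+o(1))\Big(\frac mp\Big)^{1/p}\quad(m\to\infty).
\end{equation}
Thus $\E D=m^{1/p-1}\E|X_1+\dots+X_m|/\E R$, and \eqref{asym} follows from
the central limit theorem. For $p=\infty$, apply that theorem directly to
the $u_i$.

From now on $1\leq p<2$, and distances are measured in $\ell_p$. In this
range the $X_i$ are Gaussian mixtures (see \cite{ENT}). That is, we may write
$X_i=\eta_ig_i$, where the $\eta_i$ are positive and identically
distributed, the $g_i$ are standard Gaussian, and all are independent. We
have $\E\eta_1^2=\sigma^2$ and $\E\eta_1^4<\infty$.

We also need Barthe's reverse Brascamp--Lieb inequality \cite{Ba1}. Let
$\theta_i\in\R^k$ be unit vectors and let $c_i>0$ satisfy
$\sum_ic_i\theta_i\theta_i^T=I$. If nonnegative integrable functions $h$ on
$\R^k$ and $h_i$ on $\R$ satisfy
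$h(\sum_ic_it_i\theta_i)\geq\prod_ih_i(t_i)^{c_i}$ for all real $t_i$, then
\begin{equation}\label{rbl}
\int_{\R^k}h\geq\prod_i\Big(\int_\R h_i\Big)^{c_i}.
\end{equation}
Its application to Gaussian averages below follows the method of
\cite{Ba2}.

\begin{lemma}\label{lgauss}
Let $Q$ be a $k\times m$ matrix with orthonormal rows, and let
$\|w\|_Q=\min\{\|z\|_p:Qz=w\}$. Then
$$
\E\|G_k\|_Q\leq(m/k)^{1/p-1/2}\,\E\|G_k\|_p .
$$
\end{lemma}

\begin{proof}
Write the nonzero columns of $Q$ as $\sqrt{c_i}\,\theta_i$ with
$\|\theta_i\|_2=1$. Then $\sum c_i\theta_i\theta_i^T=I$ and $\sum c_i=k$. If
$w=\sum c_it_i\theta_i$, then $w=Qz$ with $z_i=\sqrt{c_i}\,t_i$. So
$$
\|w\|_2^2\leq\sum c_it_i^2\qquad\mbox{and}\qquad
\|w\|_Q^p\leq\sum c_i^{p/2}|t_i|^p .
$$
For $\lambda>0$ we may therefore apply \eqref{rbl} to
$$
h(w)=e^{-\|w\|_2^2/2-\lambda\|w\|_Q^p},\qquad
h_i(t)=e^{-t^2/2-\lambda c_i^{p/2-1}|t|^p}.
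$$
The function $L(\lambda)=\E e^{-\lambda|G_1|^p}$ is log-convex and
decreasing. Put $b=(m/k)^{1-p/2}$. By concavity,
$k^{-1}\sum c_i^{p/2}\leq b$. Hence
\begin{align*}
\E e^{-\lambda\|G_k\|_Q^p}
&\geq\prod_iL\big(\lambda c_i^{p/2-1}\big)^{c_i}
\geq L\Big(\frac\lambda k\sum_ic_i^{p/2}\Big)^k\\
&\geq L(\lambda b)^k=\E e^{-\lambda b\|G_k\|_p^p}.
\end{align*}
For $p>1$, the lemma follows because $s^{1/p}$ is a positive constant times
$\int_0^\infty(1-e^{-\lambda s})\lambda^{-1-1/p}d\lambda$. For $p=1$, compare
the derivatives at $\lambda=0$.
\end{proof}

\begin{lemma}\label{lfixed}
Fix $k$. As $m\to\infty$, uniformly over subspaces $H\subset\R^m$ of
codimension $k$,
$$
\E\dist(X,H)\leq(1+o(1))\,\sigma\,(m/k)^{1/p-1/2}\,\E\|G_k\|_p .
$$
\end{lemma}

\begin{proof}
Choose $Q$ as in Lemma \ref{lgauss} with kernel $H$, and call its columns
$v_i$. Then $\dist(X,H)=\|\sum X_iv_i\|_Q$ and $\|v_i\|_Q\leq1$. Also
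\begin{equation}\label{lip}
\|w\|_Q\leq\|Q^Tw\|_p\leq m^{1/p-1/2}\|w\|_2 .
\end{equation}
Fix $\varepsilon>0$. At most $k/\varepsilon$ columns have
$\|v_i\|_2^2>\varepsilon$. They contribute at most $\sigma k/\varepsilon$ to
the expectation.

Let $S$ index the other columns. Given $\eta$, the sum $\sum_{i\in S}X_iv_i$
is Gaussian with covariance $\Sigma=\sum_{i\in S}\eta_i^2v_iv_i^T$. The mean
$\Sigma_0=\E\Sigma$ satisfies $\Sigma_0\leq\sigma^2I$. Adding an independent
Gaussian vector and using Jensen's inequality, we get
$\E\|\Sigma_0^{1/2}G_k\|_Q\leq\sigma\E\|G_k\|_Q$. In the Frobenius norm,
$$
\E\|\Sigma-\Sigma_0\|_F^2=\Var(\eta_1^2)\sum_{i\in S}\|v_i\|_2^4
\leq\Var(\eta_1^2)\,k\varepsilon .
$$
In the spectral norm we have the standard inequality
$\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\leq\|\Sigma-\Sigma_0\|^{1/2}$. So, with
$G_k$ independent of $\eta$,
$$
\E\|(\Sigma^{1/2}-\Sigma_0^{1/2})G_k\|_2\leq C\varepsilon^{1/4},
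$$
where $C$ depends only on $p$ and $k$. Together with \eqref{lip}, these
estimates give
$$
\E\dist(X,H)\leq\sigma\,\E\|G_k\|_Q+C\varepsilon^{1/4}m^{1/p-1/2}
+\frac{\sigma k}\varepsilon .
$$
Apply Lemma \ref{lgauss} and divide by $m^{1/p-1/2}$, which tends to infinity
since $p<2$. Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}

\begin{proof}
(a) The comparisons follow from Lemma \ref{lred} and \eqref{forms}. The
problem $f(x)=x_1$ has $\rho=T_1$. The problems
$(x_1,\varepsilon x_2,\dots,\varepsilon x_k)$ have rank $k$ and approach it,
as in the proof of Theorem \ref{main1}.

(b) Let $P$ be the orthogonal projection onto $(\ker A)^\perp$. By Lemma
\ref{lred}, $\rho\leq\|Pu\|_p$. We have $\sum_jP_{ij}^2=P_{ii}$ and
$\sum_iP_{ii}=k$. Using the concavity of $t^{p/2}$ twice,
$$
\E\|PX\|_p^p=\gamma_p^p\sum_i\E\Big(\sum_jP_{ij}^2\eta_j^2\Big)^{p/2}
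\leq\gamma_p^p\sigma^p\sum_iP_{ii}^{p/2}
\leq\gamma_p^p\sigma^pm\Big(\frac km\Big)^{p/2}.
$$
Dividing by $\E R^p=(m+p)/p$ gives
$$
(\E\rho^p)^{1/p}\leq
\kappa_p\gamma_p\Big(\frac m{m+p}\Big)^{1/p}\sqrt{\frac km}.
$$
Both upper bounds now follow from Jensen's inequality.

For the lower bound, let $l=\lfloor m/k\rfloor$. Take the problem which
computes the sums of $k$ disjoint blocks of $l$ inputs, at
$x=(1,\dots,1)$, with the $\ell_p$ output norm. A scalar factor in $\Lambda$
does not affect $\rho$, so let $\Lambda=I$. Then $\|A\|=l^{1-1/p}$. The
vector $AX$ has the law of $\sqrt l\,(\zeta_1g_1,\dots,\zeta_kg_k)$, where
$\zeta_j^2$ is the average of the $\eta_i^2$ over the $j$th block. Jensen's
inequality in the variables $\zeta_j$ gives
\begin{equation}\label{blocks}
M_p(m,k)\geq\frac{\E\|AX\|_p}{\|A\|\,\E R}\geq
\frac{l^{1/p-1/2}\;\E\zeta_1\;\E\|G_k\|_p}{\E R}.
\end{equation}
Here $l\geq m/(2k)$, $\E\zeta_1\geq\E\eta_1$,
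$\E\|G_k\|_p\geq k^{1/p}\sqrt{2/\pi}$ and $\E R\leq(2m)^{1/p}$. So
$M_p(m,k)\geq c_p\sqrt{k/m}$.

(c) As $m/k\to\infty$ we have $lk/m\to1$, and $\E\zeta_1\to\sigma$ by the law
of large numbers in $L_1$. So \eqref{radial} and \eqref{blocks} give the
required lower estimate. For the upper estimate we may pass to a subsequence
along which $k$ is constant or $k\to\infty$. If $k$ is constant, use
$\E\rho\leq\E\dist(X,\ker A)/\E R$, Lemma \ref{lfixed} and \eqref{radial}. If
$k\to\infty$, then $k^{-1/p}\E\|G_k\|_p\to\gamma_p$ by the law of large
numbers, and the upper bound in (b) suffices.
\end{proof}

\end{document}
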